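# A Sharp Computational Threshold for Population Exploitability in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Space Response Oracles (PSRO) and related methods try to represent a large zero-sum game by a small population of strategies. Recent work uses full-game information to minimize the Population Exploitability (PE) of this population directly. We determine how much any efficient method of this kind can guarantee. In a symmetric game with $N$ strategies and payoffs in $[-1,1]$, sampling from an arbitrary equilibrium reaches PE at most $\varepsilon$ with $(1+o(1))\ln N/I(\varepsilon)$ strategies, where $I(\varepsilon)\sim\varepsilon^2/2$ is the large-deviation rate of a fair coin. We prove that, under the randomized Exponential Time Hypothesis, this count is optimal for efficient algorithms, including its leading constant. The lower bound holds even if the algorithm reads the whole payoff matrix, the game has an exact equilibrium on $S$ strategies, $N$ is arbitrarily large compared with $S$, and time $f(S)\,\mathrm{poly}(N)$ is allowed. It follows that no efficient meta-strategy solver can compete with instance-specific ones. The same construction shows that Maurey's bound for approximate convex combinations is optimal for efficient algorithms, with constant one.

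## 1 Introduction

Double oracle methods and PSRO solve large games by growing a population of strategies one best response (BR) at a time (McMahan et al., 2003; Lanctot et al., 2017). Each strategy is expensive, so the aim is a population that is small and still supports a mixture that is hard to exploit. PE measures the second property (Yao et al., 2023).

Zhang et al. (2026) study what information this task requires. For any meta-strategy solver (MSS) that sees only restricted-game payoffs, they construct a game on which it needs at least $N-1$ iterations. On the same game, an instance-specific MSS finishes in $S+2$ iterations, where $S$ is the size of an equilibrium support. Motivated by this gap, their Global PSRO algorithm chooses each expansion by the PE that results from it. Their iteration bound covers specially constructed games, which leaves a general question: *when a very small population with zero PE exists, how good a population can an efficient algorithm find with full-game information?*

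A classical method ignores the small population entirely. It computes any equilibrium and samples $K$ strategies from it, which gives PE of about $\sqrt{2\ln N/K}$ (Althöfer, 1994; Lipton & Young, 1994). This rate is tight in order of magnitude on random games, but only because those games have no good small population. One might expect much more from direct PE minimization when such a population exists.

We show that in the worst case it gains only a factor $1-o(1)$. The reductions are unconditional. The resulting lower bounds assume the Parameterized Inapproximability Hypothesis, which follows from the Exponential Time Hypothesis (ETH). The contributions are these:

- **A sharp threshold.** For every population size $K\le N^{1/S}$, the PE that sampling guarantees is asymptotically the best that an efficient algorithm can guarantee (Theorem 3.2). For a fixed target $\varepsilon$, the threshold size is $\ln N/I(\varepsilon)$. With $\log_2N$ strategies, an efficient algorithm cannot even guarantee PE below $0.99$, although $S$ strategies attain zero.
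- **A limit on meta-strategy solvers.** On games that some MSS solves exactly in $S+2$ iterations, no efficient MSS with full-game information can guarantee PE below $0.99$ within $N^{1/S}$ iterations (Theorem 3.4).
- **Optimality of Maurey's bound.** Given unit vectors of which at most $S$ sum to zero, an efficient algorithm cannot guarantee a $K$-term convex combination of norm below $(1-\delta)/\sqrt K$ (Theorem 4.6). Norm $1/\sqrt K$ is easy to attain.

## 2 Preliminaries

### 2.1 Games

A symmetric zero-sum game has a set $\Pi$ of $N\ge3$ pure strategies and a rational payoff function $U:\Pi\times\Pi\to[-1,1]$ with $U(\pi,\pi')=-U(\pi',\pi)$. We extend $U$ bilinearly to mixed strategies. The exploitability of $\sigma\in\Delta(\Pi)$ is
$$\mathrm{Expl}(\sigma)=\max_{\pi\in\Pi}U(\pi,\sigma)\in[0,1].$$
A maximizer is a BR to $\sigma$, and $\sigma$ is an equilibrium strategy exactly when $\mathrm{Expl}(\sigma)=0$.

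### 2.2 Populations and Population Exploitability

A population is a nonempty set $P\subseteq\Pi$, and
$$\mathcal{PE}(P)=\min_{\sigma\in\Delta(P)}\mathrm{Expl}(\sigma).$$
Given the payoff matrix, this quantity is computable by linear programming.

A *PSRO run* starts from a given population $\{\pi_0\}$. Each iteration selects a mixture over the current population and adds an exact BR to it. Global PSRO with an exact oracle produces such runs, with two iterations per round.

### 2.3 Efficient Algorithms and the Hardness Assumption

Our problems have a size $N$ and a parameter $S$, which is part of the input. A randomized algorithm *solves a problem efficiently* if, for some computable $f$, it runs in time $f(S)$ times a fixed polynomial in the input length, and it succeeds with probability at least $2/3$ whenever $N\ge f(S)$. This includes polynomial-time algorithms. It excludes exhaustive search over all $N^S$ supports.

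A *CSP instance* has $k$ variables with values in $[n]$ and $1\le m\le k^2$ constraints. Constraint $e$ consists of two distinct variables $i_e,j_e$ and a nonempty relation $C_e\subseteq[n]^2$. The instance is *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of the constraints.

**Assumption (PIH).** There is a constant $\gamma>0$ such that no randomized algorithm with running time $f(k)n^{O(1)}$, for computable $f$, distinguishes satisfiable from $\gamma$-far instances with error at most $1/3$.

This is the randomized form of the Parameterized Inapproximability Hypothesis of Lokshtanov et al. (2020). Guruswami et al. (2024) proved that ETH implies the deterministic form. Their proof is a reduction from 3-SAT, so randomized ETH implies the form above. Some assumption is needed, since optimal populations can be computed in polynomial time if $\mathrm P=\mathrm{NP}$.

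We take $\gamma$ and all accuracy parameters to be rational. Adding values that occur in no relation preserves both cases of the promise. We may therefore assume that $n$ exceeds any given computable function of $k$, and "for large $n$" always has this meaning.

## 3 Revisiting Population Construction

### 3.1 Sampling-Based Construction

For $\varepsilon\in[0,1]$, define
$$I(\varepsilon)=\frac{1+\varepsilon}{2}\ln(1+\varepsilon)+\frac{1-\varepsilon}{2}\ln(1-\varepsilon)=\sum_{j\ge1}\frac{\varepsilon^{2j}}{2j(2j-1)},$$
and define the *sampling curve*
$$\theta_N(K)=\max\{\varepsilon\in[0,1]:\ K\,I(\varepsilon)\le\ln N\}.$$
Thus $\theta_N(K)=1$ for $K\le\log_2N$, and $\theta_N(K)\sim\sqrt{2\ln N/K}$ as $K/\ln N\to\infty$. The series and $I(1)=\ln2$ give
$$I(\lambda\varepsilon)\le\lambda^2I(\varepsilon)\quad(0\le\lambda\le1),\qquad \theta_N(K)\ge K^{-1/2}.\tag{1}$$

The following is the bound of Althöfer (1994) and Lipton & Young (1994), stated with the exact Chernoff exponent.

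**Proposition 3.1.** *Let $P$ consist of $K$ independent samples from any equilibrium strategy. For $\varepsilon\in[0,1]$, we have $\mathcal{PE}(P)\le\varepsilon$ with probability at least $1-Ne^{-KI(\varepsilon)}$. In particular, for every $\delta>0$, we have $\mathcal{PE}(P)\le(1+\delta)\theta_N(K)$ with probability at least $1-N^{-2\delta}$.*

Appendix A.1 recalls the proof. Since an equilibrium can be found by linear programming, this construction takes polynomial time.

### 3.2 Construction with Global Information

Our main result is that this baseline cannot be improved, even when a far better population is known to exist.

**Theorem 3.2 (Optimality of the sampling curve).** *Assume PIH and fix $\delta\in(0,1)$. The following problem cannot be solved efficiently. The input is an integer $S$ and the payoff matrix of an $N\times N$ symmetric zero-sum game with payoffs in $\{-1,0,1\}$ that has an equilibrium strategy of support at most $S$. The task is to find a population $P$, of any size $|P|\le N^{1/S}$, with*
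$$\mathcal{PE}(P)<(1-\delta)\,\theta_N(|P|).$$

The algorithm may choose the size of $P$, so the theorem excludes an improvement at any point of the curve in this range.

**Corollary 3.3 (Threshold population size).** *Assume PIH and fix $\varepsilon,\delta\in(0,1)$. On the inputs of Theorem 3.2, a population with PE at most $\varepsilon$ and size at most $\lceil(1+\delta)\ln N/I(\varepsilon)\rceil$ can be found efficiently. One with PE at most $\varepsilon$ and size at most $(1-\delta)\ln N/I(\varepsilon)$ cannot.*

Both statements are proved in Appendix A.2. They allow the algorithm to add arbitrary strategies. PSRO can add only BRs, and under this restriction the gap becomes larger.

**Theorem 3.4 (Instance-specific solvers cannot be imitated).** *Assume PIH and fix $\delta\in(0,1/2)$. The following problem cannot be solved efficiently. The input is an integer $S$, the payoff matrix of an $N\times N$ symmetric zero-sum game, and an initial strategy. It is promised that some PSRO run reaches PE zero within $S+2$ iterations, with a unique BR in each. The task is to find a PSRO run that reaches PE below $1-\delta$ within $N^{1/S}$ iterations.*

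The proof is in Appendix A.3. The theorem covers Global PSRO with exact PE evaluation and any candidate pool generated in polynomial time. It also covers versions that look ahead any fixed number of expansions.

## 4 Methods

We need games in which every small population behaves like a population in a random game, unless a hidden CSP instance is satisfiable. In that case a few strategies must neutralize every opponent exactly. We first produce this dichotomy for signed labels and then convert labels into payoffs.

### 4.1 Objective

**Definition 4.1.** A *cancellation system* consists of a finite set $Z$ of items, a sign $b(z)\in\{\pm1\}$ for each item, a finite set $\Omega$ of seeds, and a labelling $\ell_\omega$ of the items for each $\omega\in\Omega$. The *residual* of $\sigma\in\Delta(Z)$ under $\omega$ is the vector indexed by labels with entries
$$\rho^\sigma_\omega(y)=\sum_{z:\ \ell_\omega(z)=y}b(z)\sigma(z).$$

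We always have $\|\rho_\omega^\sigma\|_1\le1$. Our objective is a system in which a satisfying assignment gives a set of boundedly many items with zero residual. If the instance is $\gamma$-far, even much larger sets should have residual norm close to $1$ on average over the seeds. Any fixed loss in this norm would reduce the constant in Theorem 3.2.

### 4.2 Framework

The construction has two phases. The first obtains a separation that does not depend on $k$, and the second amplifies it. Fix a CSP instance, identify its constraints with $\mathbb Z_m$, and set
$$q=\lceil n^{1/k}\rceil,\qquad D=\lceil16k/\gamma\rceil.$$

#### 4.2.1 Phase I: Hashing

Choose independent uniformly random functions $H_r:[n]\to[q]$ for $r\in\mathbb Z_D$. The number of functions affects the equilibrium support, so it must not grow with $n$. We therefore ask only that most of the mass of a sparse distribution be recoverable from its hash.

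**Lemma 4.2.** *For large $n$, the following holds with probability at least $19/20$. For every distribution $\nu$ on $[n]$ with support size at most $\sqrt q$, there are maps $\mathrm{Dec}_r:[q]\to[n]$ such that*
$$\Pr_{y\sim\nu,\ r\sim\mathbb Z_D}\big[\mathrm{Dec}_r(H_r(y))\ne y\big]\le\gamma/4.$$

Let $X$ be the set of tuples $x=(r,\kappa,e,a)$ with $r\in\mathbb Z_D$, $\kappa\in[q]^k$, $e\in\mathbb Z_m$ and $a=(a_1,a_2)\in C_e$ such that
$$\kappa_{i_e}=H_r(a_1),\qquad\kappa_{j_e}=H_r(a_2).\tag{2}$$
A tuple holds a claimed hash of a whole assignment, together with unhashed values that satisfy one constraint. Since $q^k\le2^kn$, we have $|X|\le Dk^22^kn^3$.

Let $T=\{1,2\}\times\mathbb Z_m\times\mathbb Z_D$ be the set of *tests*. A test $\tau$ gives each tuple two labels:

| Test $\tau$ | $f^+_\tau(x)$ | $f^-_\tau(x)$ |
|---|---|---|
| $(1,u,u')$ | $(r,\kappa,e+u)$ | $(r,\kappa,e)$ |
| $(2,u,u')$ | $(e,a,r+u')$ | $(e,a,r)$ |

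Tests of type 1 check that the claimed hash does not depend on the constraint. Tests of type 2 check that the values do not depend on the hash function. Write $f\mu$ for the law of $f(x)$ when $x\sim\mu$, and $\mathrm{TV}$ for total variation distance.

**Lemma 4.3.** *Suppose that the instance is $\gamma$-far and the conclusion of Lemma 4.2 holds. Let $J\subseteq X$ with $|J|\le\sqrt q/2$. Then all $\mu^+,\mu^-\in\Delta(J)$ satisfy*
$$\mathbb E_{\tau\sim T}\ \mathrm{TV}\big(f^+_\tau\mu^+,f^-_\tau\mu^-\big)\ge\gamma/4.$$

The two lemmas are proved in Appendices A.4 and A.5.

#### 4.2.2 Phase II: Amplification

Fix $\delta\in(0,1)$ and an even integer $t\ge32\gamma^{-2}\ln(2/\delta)$. Set
$$Z=\{\pm1\}\times X^t,\qquad\Omega=T^t.$$
The item $z=(b,x_1,\dots,x_t)$ has sign $b$. Under the seed $\omega=(\tau_1,\dots,\tau_t)$, its label is
$$\ell_\omega(z)=\big(f^b_{\tau_1}(x_1),\dots,f^b_{\tau_t}(x_t)\big).$$
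The exponent $t$ is independent of $k$ because the bound in Lemma 4.3 is.

**Theorem 4.4.** *For large $n$, this system satisfies $|Z||\Omega|\le n^{4t}$ and has the following properties.*

1. *If the instance is satisfiable, there is always a nonempty $W\subseteq Z$ with $|W|\le2(k^2D)^t$ whose uniform distribution has zero residual under every seed.*
2. *If the instance is $\gamma$-far, then with probability at least $19/20$, every $\sigma\in\Delta(Z)$ with support size at most $n^{1/(3k)}$ satisfies $\mathbb E_{\omega\sim\Omega}\|\rho^\sigma_\omega\|_1\ge1-\delta$.*

The proof is in Appendix A.6.

### 4.3 The Hard Game

Standard symmetrizations of a matrix game lose a constant factor in exploitability. We use a product of signs, which loses nothing. Let
$$B=\lceil(4t+5)/\delta\rceil,\qquad M=|\Omega|n^B,\qquad S=\max\{2(k^2D)^t,\ 3k(B+4t)\}.$$
Call the elements of $[M]$ *sites*. Give each site $v$ a seed $\omega(v)$, using every seed $n^B$ times. For every ordered pair $v\ne v'$ and every label $y$ that occurs, draw an independent uniform sign $R_{v,v'}(y)$, and put
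$$A_{v,v'}(z)=b(z)\,R_{v,v'}\big(\ell_{\omega(v)}(z)\big).$$
The strategy set is $\Pi=[M]\times Z$. Strategies at the same site draw. For $v\ne v'$,
$$U\big((v,z),(v',z')\big)=\operatorname{sgn}(v-v')\,A_{v,v'}(z')\,A_{v',v}(z).\tag{3}$$
This matrix is skew-symmetric, and $n^B\le N\le n^{B+4t}$. It is constructed in time polynomial in $n$, with an exponent that depends only on $\gamma$ and $\delta$.

**Theorem 4.5.** *Let $\delta<1/3$. For large $n$, the game (3) has the following properties.*

1. *If the instance is satisfiable, the game always has an equilibrium strategy of support at most $S$.*
2. *If the instance is $\gamma$-far, then with probability at least $9/10$, every population $P$ with $|P|\le N^{1/S}$ satisfies $\mathcal{PE}(P)\ge(1-3\delta)\,\theta_N(|P|)$.*

The proof is in Appendix A.7.

### 4.4 Approximate Convex Combinations

Suppose that the origin lies in the convex hull of a set of Euclidean unit vectors. Maurey's lemma gives a convex combination of at most $K$ of them with norm at most $K^{-1/2}$ (Pisier, 1981). To find one, repeatedly add a vector whose inner product with the current sum is nonpositive, and average after $K$ steps. This bound is also a computational threshold.

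**Theorem 4.6.** *Assume PIH and fix $\delta\in(0,1)$. The following problem cannot be solved efficiently. The input is an integer $S$ and a list of $N$ rational unit vectors, of which some nonempty sublist of at most $S$ sums to zero. The task is to find, for any $K\le N^{1/S}$ of the algorithm's choice, a convex combination of at most $K$ of them with norm below $(1-\delta)K^{-1/2}$.*

The proof is in Appendix A.8.

## 5 Related Work

**Sparse strategies.** Multiplicative weights also finds populations of size $O(\ln N/\varepsilon^2)$ (Freund & Schapire, 1999). Althöfer (1994), Klein & Young (2015) and Grønlund et al. (2019) prove lower bounds on the necessary support. Those bounds concern instances with no sparse solution, so they do not limit algorithms on instances that have one.

**Hardness of finding sparse solutions.** Minimizing the support of an equilibrium is NP-hard (Gilboa & Zemel, 1989). Drabent et al. (2025) prove NP-hardness of a related portfolio problem at accuracy $1/(2N)$. For general-sum games, Austrin et al. (2013) derive hardness of finding small-support approximate equilibria from planted clique.

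Large gaps in sparsity are known for linear systems and regression (Amaldi & Kann, 1998; Foster et al., 2015) and for parameterized set cover (Karthik et al., 2019). Such a gap alone does not determine the attainable exploitability. In the usual game encoding of set cover, for example, missing an element costs only about $1/S$.

The closest result on the trade-off between sparsity and error is by Bhaskara et al. (2015), for nonnegative linear systems with $\ell_1$ error. They show that sparsity $o(S\ln(1/\varepsilon))$ is NP-hard to attain, and that sparsity $o(S/\varepsilon^2)$ would solve a planted set cover problem. Theorem 3.2 uses a worst-case assumption and identifies the dependence on both $N$ and $\varepsilon$, with its constant. In this respect it is an analogue for games of Feige's (1998) threshold for set cover. Theorem 3.4 is related in spirit to the parameterized hardness of minimum monotone satisfying assignment (Marx, 2013; Guruswami et al., 2026).

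**Techniques.** Lemma 4.2 combines the standard existence of lossless expanders (see Capalbo et al., 2002) with the weighted collision count of Berinde et al. (2008). Phase II uses the classical test between convex sets of distributions (Le Cam, 1986). Random signs on labels descend from the set systems of Lund & Yannakakis (1994). The union bound in Appendix A.7 follows the random-matrix lower bounds cited above. Appendix A.3 exposes strategies from a small core, as Zhang et al. (2026) do, and uses a chain like the bigger-number game of Zhang & Sandholm (2024).

## 6 Conclusions and Discussions

Under PIH, the sampling curve is the best worst-case guarantee for efficient population construction at sizes up to $N^{1/S}$. Neither the full payoff matrix nor the existence of a very small equilibrium improves it. A better guarantee for PE-guided expansion must therefore use further structure of the game. The gains that Zhang et al. (2026) observe on benchmark games are consistent with this, since our games are adversarial.

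We do not determine the threshold for $K>N^{1/S}$. Some restriction on $K$ is necessary, because discrepancy methods give PE of order $\sqrt{\ln(2+N/K)/K}$ (Grønlund et al., 2019). Theorem 3.4 also relies on exact BRs, whereas Theorem 3.2 makes no assumption about an oracle. It remains open whether Theorem 3.2 holds under an assumption weaker than PIH.

## Appendix A: Theoretical Analysis

**Roadmap.** Appendices A.2 and A.3 deduce the lower bounds of Section 3 from Theorem 4.5. Appendices A.4–A.7 prove that theorem without any complexity assumption.

### A.1 Proof of Proposition 3.1

Fix an opponent $\pi$. Its payoff $Y$ against one sample lies in $[-1,1]$ and has mean at most zero. By convexity, $\mathbb Ee^{\lambda Y}\le\cosh\lambda$ for $\lambda\ge0$. The average of $K$ independent copies therefore exceeds $\varepsilon$ with probability at most
$$\inf_{\lambda\ge0}\big(e^{-\lambda\varepsilon}\cosh\lambda\big)^K=e^{-KI(\varepsilon)}.$$
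A union bound over $\pi$ proves the first claim.

The second claim is trivial if $(1+\delta)\theta_N(K)\ge1$. Otherwise $KI(\theta_N(K))=\ln N$, and (1) gives $KI((1+\delta)\theta_N(K))\ge(1+\delta)^2\ln N$. The first claim then applies. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

Suppose that an algorithm solves the problem of Theorem 3.2 efficiently, with function $f$. Given a CSP instance, construct the game of Theorem 4.5 with accuracy parameter $\delta/6$. Since $S$ is a computable function of $k$, we may assume $N\ge n\ge f(S)$.

Run the algorithm for its allotted time. Reject unless it returns a population $P$ with $|P|\le N^{1/S}$. Compute $\mathcal{PE}(P)$ and a rational number $h$ with
$$(1-\delta)\theta_N(|P|)\le h\le(1-\delta/2)\theta_N(|P|).$$
By (1), inverse-polynomial precision suffices for this. Accept if $\mathcal{PE}(P)<h$.

A satisfiable instance always gives a game that meets the promise, so it is accepted with probability at least $2/3$. A $\gamma$-far instance is accepted with probability at most $1/10$. The running time is a computable function of $k$ times a fixed polynomial in $n$, which contradicts PIH.

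The positive part of Corollary 3.3 follows from Proposition 3.1. For the negative part, use continuity to choose $\varepsilon'\in(\varepsilon,1)$ with $(1-\delta)I(\varepsilon')\le I(\varepsilon)$. Then choose $\delta'>0$ with $(1-\delta')\varepsilon'>\varepsilon$. If $K\le(1-\delta)\ln N/I(\varepsilon)$, then $KI(\varepsilon')\le\ln N$, so
$$\varepsilon<(1-\delta')\varepsilon'\le(1-\delta')\theta_N(K).$$
Also $K\le N^{1/S}$ once $N$ exceeds a computable function of $S$. Theorem 3.2 with parameter $\delta'$ now applies. ∎

### A.3 Proof of Theorem 3.4

**Step 1: The game.** Apply Theorem 4.5 with accuracy parameter $1/6$. Denote the resulting payoff function, size and support bound by $U_0,N_0,S_0$, and let $K_0=\lfloor N_0^{1/S_0}\rfloor$. If the instance is $\gamma$-far, then by (1), with probability at least $9/10$,
$$\max_iU_0(i,\sigma)\ge\tfrac12K_0^{-1/2}\ge1/N_0\quad\text{whenever }|\operatorname{supp}\sigma|\le K_0.\tag{4}$$

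Set $c=1-\delta$, $\eta=\delta^2/(20N_0)$ and $\lambda_j=\frac12+\frac j{2N_0}$. The new game has an initial strategy $\pi_0$, strategies $\pi_1$ and $\pi^\star$, and strategies $x_j,y_j,g_j$ for $j\in[N_0]$. Its payoffs are
$$
\begin{aligned}
U(\pi_1,\pi_0)&=1,\\
U(x_j,\pi_s)&=1-\tfrac\delta4+\tfrac\delta8(2s\lambda_j-\lambda_j^2)&&\text{for }s\in\{0,1\},\\
U(y_i,x_j)&=c-\eta+\tfrac\delta2U_0(i,j),\\
U(g_i,x_j)&=c-\eta,\\
U(g_i,\pi)&=c+\tfrac\delta4+\tfrac\delta{4i}&&\text{for }\pi\in\{\pi_0,\pi_1,y_1,\dots,y_{N_0},g_1,\dots,g_{i-1}\},\\
U(\pi^\star,\pi)&=c&&\text{for }\pi\ne\pi^\star.
\end{aligned}
$$
Reversed pairs are given by skew-symmetry, and all remaining entries are zero. Every entry lies in $[-1,1]$, and those in the second line lie in $[1-3\delta/8,\,1-\delta/8]$. A population has PE zero if it contains $\pi^\star$, and PE at least $c$ otherwise.

**Step 2: A satisfiable instance gives a short run.** The unique BR to $\pi_0$ is $\pi_1$. Against $(1-\lambda_j)\pi_0+\lambda_j\pi_1$, strategy $x_i$ earns
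$$1-\tfrac\delta4+\tfrac\delta8\big(\lambda_j^2-(\lambda_i-\lambda_j)^2\big),$$
while every strategy not of the form $x_i$ earns at most $1-\delta/2$. Hence $x_j$ is the unique BR to this mixture.

We can thus add the at most $S_0$ strategies $x_j$ that correspond to the support of an equilibrium of $U_0$. Against that equilibrium mixture, $\pi^\star$ earns $c$ and every other strategy earns at most $c-\eta$. The run reaches $\pi^\star$ within $S_0+2$ iterations.

**Step 3: Under (4), every run is long.** We show by induction that after $s\le K_0$ iterations, the population contains neither $\pi^\star$ nor any $g_i$ with $i>s$. This holds for $s=0$. Suppose that it holds for some $s<K_0$. Let $\sigma$ be the next mixture, and let $\mu$ be its weight outside $\{x_1,\dots,x_{N_0}\}$. Then $U(\pi^\star,\sigma)=c$, and for $i>s$,
$$U(g_i,\sigma)=(1-\mu)(c-\eta)+\mu\big(c+\tfrac\delta4+\tfrac\delta{4i}\big).$$
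If $\mu>0$, this is strictly decreasing in $i$. If $\mu=0$, it is below $c$. In either case, no $g_i$ with $i>s+1$ is a BR.

If $\mu>4\eta/\delta$, then $U(g_{s+1},\sigma)\ge c-\eta+\mu\delta/4>c$. Otherwise $\mu\le4\eta/\delta<1$, and we apply (4) to the normalized restriction of $\sigma$ to the $x_j$. It gives an index $i$ with
$$U(y_i,\sigma)\ge(1-\mu)\Big(c-\eta+\frac\delta{2N_0}\Big)-\mu\ge c-\eta+\frac\delta{2N_0}-2\mu\ge c+\frac\delta{2N_0}-\frac{9\eta}\delta>c.$$
So $\pi^\star$ is not a BR, and the induction is complete.

**Step 4: Conclusion.** Put $S=2S_0$. The new game has $N=3N_0+3\le N_0^2$ strategies, so $\lfloor N^{1/S}\rfloor\le K_0$. Given an efficient algorithm, run it on this game, padding $n$ as in Appendix A.2. Accept if it returns a valid run of length at most $N^{1/S}$ with final PE below $1-\delta$. By Step 2, satisfiable instances are accepted with probability at least $2/3$. By Step 3, $\gamma$-far instances are accepted with probability at most $1/10$. This contradicts PIH. ∎

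### A.4 Proof of Lemma 4.2

**Step 1: Small sets have few collisions.** For $Y\subseteq[n]$, let
$$\mathrm{col}(Y)=\sum_{r\in\mathbb Z_D}\big(|Y|-|H_r(Y)|\big).$$
Fix $Y$ of size $j\le\sqrt q$, and reveal the $jD$ values $H_r(y)$ one at a time. Conditionally on the past, each value repeats an earlier value of the same function with probability at most $j/q\le q^{-1/2}$. The number of repeats is $\mathrm{col}(Y)$. A union bound over the set of repeating positions gives
$$\Pr[\mathrm{col}(Y)>\gamma jD/4]\le2^{jD}q^{-\gamma jD/8}\le(2^Dn^{-2})^j.$$
There are at most $n^j$ sets of size $j$, and $\sum_{j\ge1}(2^D/n)^j\le1/20$ for $n\ge21\cdot2^D$. So with probability at least $19/20$,
$$\mathrm{col}(Y)\le\gamma|Y|D/4\quad\text{whenever }|Y|\le\sqrt q.\tag{5}$$

**Step 2: Decoding.** Assume (5). List the support of $\nu$ as $y_1,\dots,y_j$, with masses $\nu_1\ge\dots\ge\nu_j$, and put $\nu_{j+1}=0$. Let $\mathrm{Dec}_r(h)$ be the first $y_i$ with $H_r(y_i)=h$, or an arbitrary value if there is none.

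Let $c_i$ count the indices $r$ for which $y_i$ is decoded incorrectly. Then $c_1+\dots+c_i=\mathrm{col}(\{y_1,\dots,y_i\})$. Summation by parts gives
$$\sum_i\nu_ic_i=\sum_i(\nu_i-\nu_{i+1})(c_1+\dots+c_i)\le\frac{\gamma D}4\sum_ii(\nu_i-\nu_{i+1})=\frac{\gamma D}4.$$
Dividing by $D$ proves the lemma. ∎

### A.5 Proof of Lemma 4.3

Let $d_1$ and $d_2$ be the averages of $\mathrm{TV}(f_\tau^+\mu^+,f_\tau^-\mu^-)$ over tests of type 1 and type 2. We must show that $d_1+d_2\ge\gamma/2$.

Within each type, $f_\tau^-$ does not depend on the shifts. Averaging over the shifts and using convexity of total variation gives two facts.

(a) Under $\mu^-$, the law of $(r,\kappa,e)$ is within $d_1$ of a law in which $e$ is uniform and independent of $(r,\kappa)$.

(b) Under $\mu^-$, the law of $(e,a,r)$ is within $d_2$ of the law in which $(e,a)$ is distributed as under $\mu^+$ and $r$ is uniform and independent of $(e,a)$.

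Let $\nu$ be the law of a uniformly chosen entry of $a$ under $\mu^+$. Its support has size at most $2|J|\le\sqrt q$, so Lemma 4.2 supplies decoders for it. Define two events:

- $F$ is the event that $\mathrm{Dec}_r(H_r(a_1))=a_1$ and $\mathrm{Dec}_r(H_r(a_2))=a_2$.
- $F'$ is the event that the assignment $(\mathrm{Dec}_r(\kappa_1),\dots,\mathrm{Dec}_r(\kappa_k))$ satisfies constraint $e$.

By (2) and $a\in C_e$, every tuple of $X$ in $F$ also lies in $F'$.

The event $F$ depends only on $(a,r)$. Under the comparison law in (b), it fails with probability at most $2\cdot\gamma/4$. The event $F'$ depends only on $(r,\kappa,e)$. Under the comparison law in (a), it has probability at most $1-\gamma$, because the assignment is determined by $(r,\kappa)$ and the instance is $\gamma$-far. Therefore
$$1-\gamma/2-d_2\le\mu^-(F)\le\mu^-(F')\le1-\gamma+d_1,$$
and $d_1+d_2\ge\gamma/2$. ∎

### A.6 Proof of Theorem 4.4

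For large $n$, we have $|Z||\Omega|=2(|X||T|)^t\le2(2D^2k^42^kn^3)^t\le n^{4t}$.

**Part One: Satisfiable instances.** Let $w$ be a satisfying assignment. Put $\kappa^r=(H_r(w_1),\dots,H_r(w_k))$ and $a^e=(w_{i_e},w_{j_e})$. Let $W_0\subseteq X$ consist of the $Dm$ tuples $x_{r,e}=(r,\kappa^r,e,a^e)$. Then
$$f^+_{(1,u,u')}(x_{r,e})=f^-_{(1,u,u')}(x_{r,e+u}),\qquad f^+_{(2,u,u')}(x_{r,e})=f^-_{(2,u,u')}(x_{r+u',e}).$$
So for every test $\tau$ there is a permutation $p_\tau$ of $W_0$ with $f_\tau^+=f_\tau^-\circ p_\tau$ on $W_0$.

Let $W=\{\pm1\}\times W_0^t$. For every seed, applying these permutations coordinatewise matches the positive items of $W$ bijectively with negative items of the same label. All residuals of the uniform distribution on $W$ vanish.

**Part Two: Far instances.** Assume the conclusion of Lemma 4.2, and let $\sigma$ have support size at most $n^{1/(3k)}$. Let $J\subseteq X$ contain every tuple that occurs as a coordinate of an item in this support. For large $n$, we have $|J|\le tn^{1/(3k)}\le\sqrt q/2$.

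For a function $\phi$ from pairs (test, label) to $[-1,1]$, write $\phi^\pm(x)=\mathbb E_\tau\,\phi(\tau,f^\pm_\tau(x))$. Lemma 4.3 says that
$$\min_{\mu^+,\mu^-\in\Delta(J)}\ \max_\phi\ \big(\mathbb E_{\mu^+}\phi^+-\mathbb E_{\mu^-}\phi^-\big)\ge\gamma/2.$$
By the minimax theorem, a single $\phi$ attains this bound for all $\mu^+,\mu^-$. Hence there is a number $c$ with
$$\phi^+(x)\ge c+\gamma/4\quad\text{and}\quad\phi^-(x)\le c-\gamma/4\qquad\text{for all }x\in J.$$

For a seed $\omega=(\tau_1,\dots,\tau_t)$ and a label $y=(y_1,\dots,y_t)$, let $F_\omega(y)=1$ if $\sum_i\phi(\tau_i,y_i)\ge ct$, and let $F_\omega(y)=-1$ otherwise.

Fix $z=(b,x_1,\dots,x_t)$ in the support of $\sigma$. For a uniform seed, the variables $\phi(\tau_i,f^b_{\tau_i}(x_i))$ are independent, lie in $[-1,1]$, and have means $\phi^b(x_i)$. Hoeffding's inequality gives
$$\Pr_\omega\big[F_\omega(\ell_\omega(z))\ne b(z)\big]\le e^{-t\gamma^2/32}\le\delta/2.$$
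It follows that
$$\mathbb E_\omega\|\rho_\omega^\sigma\|_1\ge\mathbb E_\omega\sum_yF_\omega(y)\rho^\sigma_\omega(y)=\sum_z\sigma(z)\,\mathbb E_\omega\big[b(z)F_\omega(\ell_\omega(z))\big]\ge1-\delta.\qquad∎$$

### A.7 Proof of Theorem 4.5

We first show that unequal weights cannot improve the large-deviation exponent of a sum of random signs.

**Lemma A.1.** *Let $\rho\in\mathbb R^K$, let $\xi$ be uniform on $\{\pm1\}^K$, and let $\varepsilon\in[0,1]$. Then*
$$\Pr\big[\langle\rho,\xi\rangle\ge\varepsilon\|\rho\|_1\big]\ge\frac{e^{-KI(\varepsilon)}}{(K+1)^3}.$$

*Proof.* By symmetry, assume $\rho\ge0$. Let $j=\lceil K(1+\varepsilon)/2\rceil$. If $\xi$ has exactly $j$ positive entries, the average of $\langle\rho,\cdot\rangle$ over its $K$ cyclic shifts is $(2j/K-1)\|\rho\|_1\ge\varepsilon\|\rho\|_1$. Each cyclic orbit of such vectors thus contains a vector in the event, and each orbit has size at most $K$. The probability is therefore at least $2^{-K}\binom Kj/K$.

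If $j=\lceil K/2\rceil$, then $2^{-K}\binom Kj\ge1/(K+1)$, which suffices. Otherwise $0\le2(j-1)/K-1\le\varepsilon$. Use $\binom Kj\ge\binom K{j-1}/K$ and the standard entropy bound
$$2^{-K}\binom Ki\ge\frac{e^{-KI(2i/K-1)}}{K+1}\qquad(K/2\le i\le K)$$
with $i=j-1$. Since $I$ is increasing, the lemma follows. ∎

**Step 1: Satisfiable instances.** Take $W$ from Theorem 4.4 and fix a site $v'$. For every $v\ne v'$, the residual of $W$ under $\omega(v)$ is zero, so $\sum_{z'\in W}A_{v,v'}(z')=0$. The other factors in (3) do not depend on $z'$. Every strategy at such a site $v$ therefore earns zero against the uniform mixture on $\{v'\}\times W$. Strategies at site $v'$ also earn zero. This mixture is an equilibrium strategy of support at most $S$.

**Step 2: A fixed mixture in a far instance.** Fix hash functions for which Theorem 4.4(2) holds. The remaining randomness is in the signs $R$. Fix $K\le n^{1/(3k)}$ and a mixture $\sigma\in\Delta(\Pi)$ with support size at most $K$.

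The marginal $\bar\sigma$ of $\sigma$ on $Z$ has support size at most $K$, so some seed $\omega$ satisfies $\|\rho_\omega^{\bar\sigma}\|_1\ge1-\delta$. Define
$$\rho(v',y)=\sum_{z':\ \ell_\omega(z')=y}b(z')\,\sigma(v',z').$$
This vector has at most $K$ nonzero entries. Summing over $v'$ gives $\rho_\omega^{\bar\sigma}$, so $\|\rho\|_1\ge1-\delta$ by the triangle inequality.

Call a site *used* if $\sigma$ gives it positive weight. Let $V$ be the set of unused sites with seed $\omega$. Then
$$|V|\ge n^B-K\ge\tfrac12Nn^{-4t}.$$
Fix any item $z_0$. For $v\in V$,
$$U((v,z_0),\sigma)=\sum_{v'\text{ used}}\ \sum_y\rho(v',y)\,\Big[\operatorname{sgn}(v-v')\,A_{v',v}(z_0)\,R_{v,v'}(y)\Big].$$
Condition on all signs $R_{v',v}(\cdot)$ whose first index is a used site. This fixes every $A_{v',v}(z_0)$. The signs $R_{v,v'}(y)$ have an unused first index, so the bracketed terms remain independent uniform signs over all triples $(v,v',y)$.

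Put $\varepsilon=(1-\delta)\theta_N(K)$. By (1), $KI(\varepsilon)\le(1-\delta)\ln N$. We have $K+1\le n$, so Lemma A.1 shows that each $v\in V$ independently satisfies
$$U((v,z_0),\sigma)\ge(1-\delta)^2\theta_N(K)$$
with probability at least $p=N^{-(1-\delta)}n^{-3}$. By the choice of $B$,
$$|V|p\ge\tfrac12N^\delta n^{-4t-3}\ge\tfrac12n^2.$$
Consequently
$$\Pr\big[\mathrm{Expl}(\sigma)<(1-\delta)^2\theta_N(K)\big]\le e^{-n^2/2}.\tag{6}$$

**Step 3: All mixtures at once.** Call a mixture a *grid mixture* if its weights are multiples of $1/N$. At most $(N(N+1))^K\le N^{3K}$ grid mixtures have support size at most $K$. By (6), the probability that the event there occurs for some $K\le n^{1/(3k)}$ and some such grid mixture is at most $nN^{3n}e^{-n^2/2}$. Since $N\le n^{B+4t}$, this is at most $1/20$ for large $n$.

Suppose that none of these events occurs. Given any $\sigma$ with support size at most $K$, round its weights down to multiples of $1/N$ and put the remaining mass on one point of its support. This gives a grid mixture within $\ell_1$ distance $2K/N$ of $\sigma$. Payoffs lie in $[-1,1]$, so
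$$\mathrm{Expl}(\sigma)\ge(1-\delta)^2\theta_N(K)-2K/N\ge(1-3\delta)\theta_N(K).$$
The last inequality uses (1) and $2K^{3/2}\le\delta N$, which holds for large $n$.

Finally, $N^{1/S}\le n^{(B+4t)/S}\le n^{1/(3k)}$, so the bound covers every population of size at most $N^{1/S}$. The hash functions and the signs each fail with probability at most $1/20$. ∎

### A.8 Proof of Theorem 4.6

Take the system of Theorem 4.4. Associate with each item $z$ a vector $u_z$ indexed by the pairs (seed, label) that occur. For each $\omega$, its entry at $(\omega,\ell_\omega(z))$ is $b(z)/\sqrt{|\Omega|}$, and its other entries are zero. These are unit vectors, and they are rational because $t$ is even. Repeat vectors until the list has length $N=n^{4t}$. Set $S=\max\{2(k^2D)^t,12kt\}$, so that $N^{1/S}\le n^{1/(3k)}$.

If the instance is satisfiable, the vectors indexed by $W$ sum to zero. If it is $\gamma$-far, assume Theorem 4.4(2). A convex combination of at most $K\le N^{1/S}$ vectors corresponds to some $\sigma\in\Delta(Z)$ with support size at most $K$. Each of its residuals has at most $K$ nonzero entries. The Cauchy–Schwarz and Jensen inequalities give
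$$\Big\|\sum_z\sigma(z)u_z\Big\|_2^2=\mathbb E_\omega\|\rho_\omega^\sigma\|_2^2\ge\frac1K\,\mathbb E_\omega\|\rho_\omega^\sigma\|_1^2\ge\frac{(1-\delta)^2}K.$$
So with probability at least $19/20$, no valid output exists. Running an efficient algorithm and checking its output would distinguish the two cases, as in Appendix A.2. This contradicts PIH. ∎
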